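\documentclass[12pt]{article}

\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{;}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The Two-Sided Signed-Rank Test Is Unbiased in Finite Samples under Symmetric Log-Concave Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We prove that when errors are i.i.d.\ with a symmetric log-concave density, such as the normal, the exact two-sided Wilcoxon signed-rank test is unbiased and its power is nondecreasing in the distance from the null. This holds at every sample size and every level, and gives a positive answer in this model to the one-sample version of a question of Lehmann (1959). The result extends to independent groups with different symmetric log-concave densities, provided that ranks are computed within groups. It also extends to integer scores that can approximate the normal scores. The proof rests on a new inequality for rank-weighted sums of biased signs, obtained from two couplings and matchings due to Stanley and Proctor. Counterexamples show that log-concavity cannot be replaced by unimodality, and that ranking heteroskedastic normal observations together can produce bias.
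\end{abstract}

\section{Introduction}

Randomization tests based on sign changes have exact size under symmetry, however small the sample \citep{hoeffding1952}. They are therefore standard in paired experiments, and they underlie methods for inference with few clusters \citep{crs2017}. A researcher who chooses such a test for its finite sample size will also want finite sample guarantees on its power. The most basic is unbiasedness: a false null should be rejected at least as often as a true one. A stronger one is that larger effects should be detected at least as often as smaller ones.

For the usual one-sided tests, both properties follow from monotonicity of the rejection region. Two-sided tests are harder. A shift raises the probability of one tail and lowers that of the other, and the gain must be shown to exceed the loss. \citet[p.~240]{lehmann1959} raised the question of whether the two-sided Wilcoxon two-sample test and similar tests are unbiased. Without restrictions on the error distribution they are not, as shown by \citet{sugiura1965} for the rank-sum test and by \citet{amrhein1995} for the signed-rank test. These counterexamples leave open what happens under the error distributions for which the tests are usually recommended. Even for normal errors, we know of no proof that the two-sided signed-rank test of \citet{wilcoxon1945} is unbiased at all sample sizes and levels.

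We give such a proof for every symmetric log-concave error density, and we show that power is monotone in the distance from the null. The normal, logistic, Laplace and uniform distributions are all covered. The data may consist of independent groups, each with its own density, as long as ranks are computed within groups. The Wilcoxon scores may be replaced by any nondecreasing integer scores in which the values $1,2,3,\dots$ occur with nonincreasing frequency. Under the same assumptions, the signed-rank confidence interval is unbiased, and a common shock makes the test over-reject at every level.

Our starting point is \citet{cai2021}, who proves that the two-sided sign test is unbiased for independent, non-identically distributed data. Cai differentiates the power with respect to the probability that one sign is positive, and pairs the terms of the derivative through a perfect matching in a regular bipartite graph. Two things go wrong once the signs are weighted by ranks. The relevant graphs are not regular, and the partial derivatives can be negative (Remark \ref{rem:derivative}). The first difficulty is resolved by matchings that \citet{stanley1980} obtained from the hard Lefschetz theorem and \citet{proctor1982} from linear algebra. Our main contribution is to resolve the second. We identify a family of directions, each of which moves all signs above a given rank, and show by two couplings that power cannot fall in these directions. We then show that a shift of a symmetric log-concave density is a positive combination of them.

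Earlier finite sample work on these tests is largely negative, local or numerical. \citet{smlm2006} show that the rank-sum test can be biased even with equal sample sizes, and \citet{ml2023} review this literature. \citet{jk2012} discuss local unbiasedness and construct multivariate rank tests that are unbiased against alternatives which are one-sided in suitable distances. \citet{klotz1963} computes the power of the signed-rank test in small normal samples. The ordering of the probabilities of individual sign sequences that we combine with the matchings goes back to \citet{savage1959}.

Section 2 defines the test, Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

\section{Set up and Notation}

There are $q\ge1$ groups. Group $g$ contains $n_g\ge1$ observations
\[
X_{gi}=\mu+\varepsilon_{gi},\qquad i=1,\dots,n_g .
\]
The hypotheses are
\[
H_0:\mu=\mu_0\quad\text{against}\quad H_A:\mu\ne\mu_0 .
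\]
Put $Y_{gi}=X_{gi}-\mu_0$. Within group $g$, list the $Y_{gi}$ in increasing order of absolute value, and let $s_{g1},\dots,s_{gn_g}\in\{-1,1\}$ be their signs in that order. Given fixed scores $0\le a_{g1}\le\dots\le a_{gn_g}$, define
\begin{equation}\label{eq:S}
S=\sum_{g=1}^q\sum_{i=1}^{n_g}a_{gi}\,s_{gi}.
\end{equation}
The two-sided test of level $\alpha\in(0,1)$ is
\begin{equation}\label{eq:test}
\phi=\begin{cases}1&\text{if }|S|>c,\\ \gamma&\text{if }|S|=c,\\ 0&\text{if }|S|<c,\end{cases}
\end{equation}
where $c\ge 0$ and $\gamma\in[0,1]$ are chosen so that $E[\phi]=\alpha$ when the signs are independent and fair. This is the sign-change randomization test based on $|S|$. Nonrandomized tests are included by taking $\alpha$ to be their exact size. We write $E_\mu[\phi]$ for the power at $\mu$.

With $a_{gi}=i$, the case $q=1$ is the Wilcoxon signed-rank test, and the case $n_1=\dots=n_q=1$ is the sign test. When $q=1$ we drop the subscript $g$.

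\section{Results}

\subsection{Unbiasedness and Monotone Power}

\begin{assumption}\label{as:errors}
The errors $\varepsilon_{gi}$ are independent. Those in group $g$ have a common log-concave density $f_g$ that is symmetric about zero.
\end{assumption}

\begin{assumption}\label{as:scores}
The scores are integers. Within each group, the number of scores equal to $k$ is nonincreasing in $k=1,2,\dots$. The total number $N$ of nonzero scores is at least two.
\end{assumption}

The Wilcoxon scores $a_{gi}=i$ satisfy Assumption \ref{as:scores} whenever there are at least two observations. The condition $N\ge2$ only excludes the trivial case $\phi\equiv\alpha$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:errors} and \ref{as:scores} hold. For all group sizes and every $\alpha\in(0,1)$:
\begin{itemize}
\item[(a)] $E_\mu[\phi]$ is a nondecreasing function of $|\mu-\mu_0|$.
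\item[(b)] $E_\mu[\phi]>\alpha=E_{\mu_0}[\phi]$ for every $\mu\ne\mu_0$.
\item[(c)] If every $f_g$ is normal, $E_\mu[\phi]$ is strictly increasing in $|\mu-\mu_0|$.
\end{itemize}
If the groups instead have their own locations $\mu_1,\dots,\mu_q\ge\mu_0$, the power is nondecreasing in each $\mu_g$.
\end{theorem}

The theorem follows from an inequality that involves only the signs. Let $\Lambda$ be the set of arrays $\lambda=(\lambda_{gi})$ such that
\[
1\ge\lambda_{g1}\ge\lambda_{g2}\ge\dots\ge\lambda_{gn_g}\ge0\qquad\text{for each }g .
\]
Under $P_\lambda$, let the signs be independent with
\[
P_\lambda(s_{gi}=-1)=\lambda_{gi}/2 .
\]
Thus $\lambda\equiv1$ gives fair signs. For other $\lambda\in\Lambda$, the signs are biased upwards, and more so at higher ranks. The set $\Lambda$ is closed under the entrywise product, which we write $\lambda\nu$.

\begin{theorem}\label{thm:signs}
Let Assumption \ref{as:scores} hold and let $\lambda,\nu\in\Lambda$. For all real $x\le y$ with $x+y\le0$,
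\[
P_{\lambda\nu}(x\le S\le y)\le P_\lambda(x\le S\le y).
\]
In particular, $|S|$ is stochastically at least as large under $P_{\lambda\nu}$ as under $P_\lambda$.
\end{theorem}

Given the absolute values of the data, the signs have a law $P_\lambda$. To deduce Theorem \ref{thm:main}, we hold fixed the quantiles at which the absolute values fall. Raising $\mu\ge\mu_0$ then multiplies $\lambda$ by an element of $\Lambda$.

\begin{remark}
Theorem \ref{thm:signs} also applies outside the shift model. Suppose the observations are independent, and the $Y_{gi}$ in group $g$ have a density $p_g$ for which $p_g(-x)/(p_g(x)+p_g(-x))$ is at most $1/2$ and nonincreasing in $x>0$, where defined. Conditioning on the absolute values shows that the power is at least $\alpha$. For groups of size one, only $P(Y_{g1}<0)\le 1/2$ is needed. With all groups of size one, this recovers the unbiasedness of the sign test in \citet[Proposition 1(a)]{cai2021} for continuous data.
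\end{remark}

\begin{remark}\label{rem:derivative}
Unlike that of the sign test, the power of the signed-rank test is not monotone in the individual probabilities $p_i=P(s_i=1)\ge1/2$. Take $n=4$ and the test that accepts only when $S=0$, that is, when the positive ranks are $\{1,4\}$ or $\{2,3\}$. If $p_2=p_3=1/2$, the acceptance probability is
\[
\tfrac14\{p_1p_4+(1-p_1)(1-p_4)\},
\]
which increases in $p_1$ when $p_4>1/2$. The signs must therefore be moved jointly.
\end{remark}

Inverting the test gives the usual distribution-free interval for a center of symmetry.

\begin{corollary}\label{cor:interval}
Let Assumption \ref{as:errors} hold with $q=1$ and $n\ge2$. Let $A_{(1)}\le\dots\le A_{(m)}$ be the $m=n(n+1)/2$ averages $(X_i+X_j)/2$, $i\le j$. For every integer $1\le k\le m/2$, the probability
\[
P_\mu\big(A_{(k)}\le t\le A_{(m+1-k)}\big)
\]
is nonincreasing in $|t-\mu|$ and is uniquely maximized at $t=\mu$.
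\end{corollary}

\begin{remark}\label{rem:normal}
Assumption \ref{as:scores} allows a rounded version of the normal scores. Take $q=1$, $b=n^{-1/4}$ and $Z\sim \mathrm N(0,1)$. For each $k\ge2$, use the score $k$ exactly $\lfloor nP((k-1)b<|Z|\le kb)\rfloor$ times, and set the remaining scores to $1$. These frequencies are nonincreasing, so Theorem \ref{thm:main} applies for every $n\ge2$.

Since $b\to 0$ and $nb\to\infty$, the empirical law of the $ba_i$ converges weakly to that of $|Z|$. Its second moment is at most $b^2+E(|Z|+b)^2\to1$, so its quantile function converges in $L^2(0,1)$ to that of $|Z|$. The same convergence holds for the normal scores $a_i^*=\Phi^{-1}(\frac12+\frac{i}{2(n+1)})$. Hence $n^{-1/2}\sum_i(ba_i-a_i^*)s_i\to0$ in probability under the null and under contiguous alternatives. The rounded test therefore has the local asymptotic power of the normal scores test, whose Pitman efficiency relative to the $t$-test is at least one \citep{cs1958}.
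\end{remark}

\subsection{Bias without the Assumptions}

Three natural relaxations of the assumptions all fail.

\begin{proposition}\label{prop:counter}
Let $q=1$. In (a) and (b), let $n\ge3$ and consider the Wilcoxon signed-rank test at level $\alpha=6/2^n$.
\begin{itemize}
\item[(a)] The test is biased for some i.i.d.\ errors whose density is a mixture of two centered normal densities, and hence symmetric and unimodal.
\item[(b)] With independent centered normal errors of unequal variances, its power can be arbitrarily close to $2\alpha/3$.
\item[(c)] With i.i.d.\ centered normal errors and $n$ large, the test with scores $(1,\dots,1,n-1)$ is biased at level $1-2^{1-n}$.
\end{itemize}
\end{proposition}

For $n=7$, the test in (a) and (b) is the standard nonrandomized $5\%$ test. Its size is $0.047$, while its power in (b) approaches $0.031$. By Theorem \ref{thm:main}, this bias disappears if observations are ranked only against others with the same variance. The level in (c) is of no practical interest, but the example shows that a theorem for all levels needs more than monotone scores.

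\subsection{Size Distortion under a Common Shock}

\citet[Proposition 2]{cai2021} shows that the sign test over-rejects at levels below $1/4$ when the data are normal and positively equicorrelated. Theorem \ref{thm:main} extends this to signed-rank tests, to all levels and to non-normal data.

\begin{proposition}\label{prop:shock}
Let Assumption \ref{as:scores} hold and let $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] Suppose $X_{gi}=\mu_0+\xi+\varepsilon_{gi}$, where the errors satisfy Assumption \ref{as:errors}, and $\xi$ is symmetric, independent of the errors and not almost surely zero. Then $E[\phi]>\alpha$.
\item[(b)] If the $Y_{gi}$ are jointly normal with mean zero, variance one and common correlation $\rho\in[0,1)$, then $E[\phi]$ is strictly increasing in $\rho$.
\end{itemize}
\end{proposition}

\section{Conclusion}

For i.i.d.\ symmetric log-concave errors, the two-sided signed-rank test is unbiased and has monotone power at every sample size and level. The same is true for independent heterogeneous groups that are ranked separately. Our argument uses the conditional independence of the signs and the arithmetic structure of the scores. It does not settle Lehmann's question for the two-sample rank-sum test under log-concavity, where the sample labels have a fixed sum. Nor does it cover the unrounded normal scores or the randomization test based on the sample mean.

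\clearpage
\appendix
\section*{Appendices}

\section{Proofs}

We begin with some terminology and two lemmas. A \emph{lattice variable} is a random variable with finitely many values, all of them integers of the same parity. A \emph{window} is an interval $[x,y]$ with $x\le y$ and $x+y\le0$. For lattice variables $A$ and $B$ of the same parity, write
\[
A\preceq B\qquad\text{if}\qquad P(B\in J)\le P(A\in J)\ \text{ for every window }J .
\]
This relation is transitive and depends only on the two laws. A lattice variable $V$ \emph{leans right} if
\[
P(V=x)\le P(V=y)\qquad\text{whenever }x\le-|y|\text{ and }x\equiv y \pmod 2 .
\]
The first lemma adapts to such variables the familiar inequalities of \citet{anderson1955} and \citet{birnbaum1948} for symmetric unimodal laws.

\begin{lemma}\label{lem:shift}
Let $V$ lean right.
\begin{itemize}
\item[(a)] If $z,z'$ are integers of the same parity and $|z'|\le z$, then $V+z'\preceq V+z$.
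\item[(b)] If $A\preceq B$ and $V$ is independent of each of them, then $A+V\preceq B+V$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The points of a window that have the parity of $V+z$, if there are any, form a set $J=\{x,x+2,\dots,y\}$. We still have $x+y\le0$, because a window that contains $y>0$ also contains $-y$. Put $\kappa=x+y-z-z'$, which is even and at most zero. The reflection $v\mapsto\kappa-v$ exchanges $J-z$ and $J-z'$, so it maps $(J-z)\setminus(J-z')$ onto $(J-z')\setminus(J-z)$. Since $z\ge z'$, any $v$ in the first of these sets lies to the left of $J-z'$. Hence $v\le\kappa-v$. Together with $\kappa\le0$, this gives $v\le-|\kappa-v|$, so $P(V=v)\le P(V=\kappa-v)$. Summing over $v$ gives $P(V\in J-z)\le P(V\in J-z')$.

(b) Fix a window $J$. For $z$ of the parity of $A$ and $B$, put $\chi(z)=P(V+z\in J)$. For $t>0$ the set $\{\chi>t\}$ is finite. By (a), if it contains $z\ge0$, then it contains $-z,-z+2,\dots,z$. Within the parity class, it is therefore a disjoint union of negative singletons and at most one interval centered at zero. All of these are windows, so $P(\chi(B)>t)\le P(\chi(A)>t)$. Integrating over $t$ gives $P(B+V\in J)\le P(A+V\in J)$.
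\end{proof}

We use two moves on sign vectors. A \emph{swap} replaces $(s_i,s_{i+1})=(1,-1)$ by $(-1,1)$. The \emph{flip} replaces $s_1=-1$ by $s_1=1$. Each move raises $\sum_i is_i$ by $2$. The matchings behind the next lemma are due to \citet{stanley1980}. For completeness we include the argument of \citet{proctor1982}.

\begin{lemma}\label{lem:match}
Let $s$ be a random sign vector of length $n$.
\begin{itemize}
\item[(a)] If its probability mass function does not decrease under swaps or the flip, then $\sum_iis_i$ leans right.
\item[(b)] If $\sum_is_i$ is constant and the mass function does not decrease under swaps, then $\sum_i(i-\frac{n+1}2)s_i$ leans right.
\end{itemize}
\end{lemma}

\begin{proof}
Let $H(s)$ be the statistic in question. It is a lattice variable; in (b) this holds because $(n+1)\sum_i s_i$ is an even constant. Take the complex vector space whose basis consists of all sign vectors in case (a), and of those with the given sum in case (b).

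Let $\mathsf e_0$ perform the flip, and let $\mathsf e_i$ perform the swap at $(i,i+1)$ for $1\le i<n$. Each operator sends a basis vector to zero if its move is not available. Let $\mathsf f_i$ be the transpose of $\mathsf e_i$. If $|i-j|\ge2$, then $\mathsf e_i$ and $\mathsf f_j$ involve different coordinates and commute. If $|i-j|=1$, they change a shared coordinate in the same direction, so both of their products vanish. Finally, $[\mathsf e_0,\mathsf f_0]$ multiplies $s$ by $s_1$, and for $i\ge1$, $[\mathsf e_i,\mathsf f_i]$ multiplies $s$ by $(s_{i+1}-s_i)/2$. Define
\begin{align*}
\text{(a)}\quad&\mathsf E=\frac{n(n+1)}2\,\mathsf e_0+\sum_{i=1}^{n-1}\{n(n+1)-i(i+1)\}\,\mathsf e_i,&&\mathsf F=\sum_{i=0}^{n-1}\mathsf f_i,\\
\text{(b)}\quad&\mathsf E=\sum_{i=1}^{n-1}i(n-i)\,\mathsf e_i,&&\mathsf F=\sum_{i=1}^{n-1}\mathsf f_i .
\end{align*}
Collecting the coefficient of each $s_i$ shows that $\mathsf H=[\mathsf E,\mathsf F]$ multiplies $s$ by $H(s)$. Since each move raises $H$ by $2$, we also have $[\mathsf H,\mathsf E]=2\mathsf E$ and $[\mathsf H,\mathsf F]=-2\mathsf F$.

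This is a finite dimensional representation of $\mathfrak{sl}_2$. Every such representation is a direct sum of subspaces with bases $v_{-m},v_{-m+2},\dots,v_m$, where $\mathsf Hv_j=jv_j$ and $\mathsf Ev_j=v_{j+2}$ for $j<m$. So if $x\le-|y|$ and $x\equiv y\pmod 2$, then $\mathsf E^{(y-x)/2}$ maps the span of $\{s:H(s)=x\}$ injectively into the span of $\{s:H(s)=y\}$. Its matrix has a nonzero maximal minor. A nonzero term in the expansion of that minor gives an injection $\sigma$ from $\{H=x\}$ to $\{H=y\}$ such that $\sigma(s)$ is reached from $s$ by a sequence of moves. By hypothesis $\sigma(s)$ is at least as likely as $s$. Hence $P(H=x)\le P(H=y)$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:signs}}

Until the last step we consider one group with Wilcoxon scores, and write $W=\sum_{i=1}^nis_i$. For $\lambda\in\Lambda$, the mass function of $P_\lambda$ does not decrease under the flip, since $\lambda_1\le1$, or under swaps, since $\lambda_i\ge\lambda_{i+1}$. By Lemma \ref{lem:match}(a),
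\begin{equation}\label{eq:lean}
\sum_{i\le r}is_i\ \text{ leans right under }P_\lambda,\qquad 0\le r\le n .
\end{equation}

\subsubsection*{Step 1: Reduction to a Comparison of Two Conditional Laws}

Fix a window $J$. Since $P_\lambda(W\in J)$ is a polynomial in $\lambda$, we may assume that all entries of $\lambda$ and $\nu$ are positive. Then $\nu$ is a product of vectors of the form $(1,\dots,1,t,\dots,t)$ with $0<t\le1$. Multiplication by such a vector preserves $\Lambda$, and we want to show that lowering $t$ does not raise the probability of $J$. It suffices to prove that
\begin{equation}\label{eq:direction}
\sum_{j>r}\lambda_j\frac{\partial}{\partial\lambda_j}P_\lambda(W\in J)\ge0
\end{equation}
for every positive $\lambda\in\Lambda$ and every $0\le r<n$.

Generate the signs with $j>r$ independently as follows. With probability $1-\lambda_j$, the sign is \emph{forced} to equal $1$. Otherwise it is \emph{free}, and is drawn by a fair coin. Let $K$ be the number of forced signs and $D$ the sum of the free signs, both among $j>r$. Writing $W_{-j}=W-js_j$, we have
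\begin{align*}
\lambda_j\frac{\partial}{\partial\lambda_j}P_\lambda(W\in J)
&=\frac{\lambda_j}2\big\{P(W_{-j}-j\in J)-P(W_{-j}+j\in J)\big\}\\
&=-E\big[s_j\,\mathbf 1\{j\text{ free}\}\,\mathbf 1\{W\in J\}\big].
\end{align*}
The left side of \eqref{eq:direction} is thus $-E[D\,\mathbf 1\{W\in J\}]$. Given $K$, the law of $D$ is symmetric, so this equals
\[
\sum_k\sum_{d>0}d\,P(K=k,D=d)\big\{P(W\in J\mid K=k,D=-d)-P(W\in J\mid K=k,D=d)\big\},
\]
where the sum runs over pairs of positive probability.

Fix such a $k$. Let $T_d$ have the conditional law of $\sum_{j>r}js_j$ given $K=k$ and $D=d$. The first $r$ signs are independent of everything generated for $j>r$. By \eqref{eq:lean} and Lemma \ref{lem:shift}(b), it remains to prove that
\begin{equation}\label{eq:key}
T_{-d}\preceq T_d\qquad\text{for every possible }d>0 .
\end{equation}

\subsubsection*{Step 2: The Conditional Laws}

Put $L=n-r$ and $\ell=L-k$. The possible values of $d$ are $-\ell,-\ell+2,\dots,\ell$. Number the last $L$ positions $1,\dots,L$, so that position $i$ has score $r+i$. Record their outcome as a word $w$ in the letters $*$ (forced), $+$ (free and positive) and $-$ (free and negative).

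Given $K=k$ and $D=d$, the word has $k$ stars, $(\ell+d)/2$ pluses and $(\ell-d)/2$ minuses. Among such words, its probability is proportional to the weight
\begin{equation}\label{eq:weight}
\prod_{i:\,w_i=*}h_i,\qquad\text{where }h_i=\frac{1-\lambda_{r+i}}{\lambda_{r+i}}\ \text{ and }\ 0\le h_1\le\dots\le h_L .
\end{equation}
Call this law $Q_d$. Let $\operatorname{sgn}(w_i)$ be $-1$ for a minus and $1$ for a star or a plus. With $\bar a=r+(L+1)/2$ denoting the average score, we have
\[
T_d=M_d+z_d,\qquad M_d=\sum_{i=1}^L\Big(i-\frac{L+1}2\Big)\operatorname{sgn}(w_i),\qquad z_d=(d+k)\bar a,
\]
where $w\sim Q_d$. The constant $z_d$ is an integer because $d+k\equiv L\pmod2$.

The \emph{pattern} of $w$ is the word in $*$ and $+$ that remains when the minuses are deleted. The words with a given pattern correspond one-to-one to the sign vectors with sum $d+k$. A swap moves one star or plus up by one position and leaves the pattern unchanged. It cannot reduce the weight \eqref{eq:weight}. By Lemma \ref{lem:match}(b), $M_d$ leans right conditionally on any pattern of positive probability. Applying Lemma \ref{lem:shift}(a) conditionally and then averaging gives the following rule.
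\begin{itemize}
\item[(R)] Let $Z,Z'$ be lattice variables with the parity of $z_d$ such that $|Z'|\le Z$. Suppose $(Z,Z')$ is conditionally independent of $w\sim Q_d$ given the pattern of $w$. Then $M_d+Z'\preceq M_d+Z$.
\end{itemize}
In each of the next two steps, we apply (R) under two different laws $Q_d$ and arrange for the results to meet at a common intermediate law.

\subsubsection*{Step 3: The Case $d\le k$}

We show that
\begin{equation}\label{eq:step}
T_e\preceq T_{e+2}\qquad\text{for every possible }e\text{ with }-k\le e\le\ell-2 .
\end{equation}
Applying this to $e=-d,-d+2,\dots,d-2$ proves \eqref{eq:key} when $d\le k$.

Draw $w\sim Q_e$. Choose one of its minuses uniformly at random, say at position $j$, and change it to a plus. Call the result $w'$. This operation is a weight-preserving bijection between words with a marked minus and words with a marked plus. Hence $w'\sim Q_{e+2}$, and given $w'$, the position $j$ is uniform among its pluses.

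Let $A$ be the number of minuses before position $j$, and let $B$ be the number of stars and pluses before it. Then $j=A+B+1$. Under this coupling $T_{e+2}=T_e+2(r+j)$, so
\begin{equation}\label{eq:meet1}
T_e+2A=T_{e+2}-2(r+B+1).
\end{equation}

The variable $A+1$ is the index of the chosen minus among the minuses of $w$. It is uniform and independent of $w$. Also $z_e\ge0$, because $e\ge-k$. Rule (R) with $Z'=z_e$ and $Z=z_e+2A$ gives
\[
T_e\preceq T_e+2A .
\]
The variable $B+1$ is the place, within the pattern of $w'$, of a uniformly chosen plus. It is therefore conditionally independent of $w'$ given that pattern. Moreover,
\[
0<r+B+1\le r+L<2\bar a\le z_{e+2}.
\]
So (R) applies to $w'$ with $Z=z_{e+2}$ and $Z'=z_{e+2}-2(r+B+1)$, and gives
\[
T_{e+2}-2(r+B+1)\preceq T_{e+2}.
\]
These two comparisons and \eqref{eq:meet1} prove \eqref{eq:step}.

\subsubsection*{Step 4: The Case $d>k$}

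For a word $w$, let $I$ be the set of positions of its stars. Let $\tilde s_1,\dots,\tilde s_\ell$ be its free signs, read in order. Let $C$ be the number of pairs consisting of a star and a later plus. Note that $C$ is a function of the pattern. We write $C_d$ for this count under $Q_d$, so that
\begin{equation}\label{eq:Cbound}
0\le 2C_d\le k(\ell+d),\qquad 0\le 2C_{-d}\le k(\ell-d).
\end{equation}

Let $u_i$ be the number of free letters after position $i$, which depends only on $I$. The position of the $t$-th free letter is $t$ plus the number of stars before it. There are $C$ pairs of a star and a later plus, and $\sum_{i\in I}u_i-C$ pairs of a star and a later minus. Therefore
\[
\sum_{i=1}^L(r+i)\operatorname{sgn}(w_i)=\sum_{t=1}^\ell(r+t)\tilde s_t+\sum_{i\in I}(r+i-u_i)+2C .
\]
Since $r+(\ell+1)/2=\bar a-k/2$, this can be written as
\begin{equation}\label{eq:decouple}
T_d-2C_d-d\Big(\bar a-\frac k2\Big)=\sum_{t=1}^\ell\Big(t-\frac{\ell+1}2\Big)\tilde s_t+\sum_{i\in I}(r+i-u_i),
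\end{equation}
and the same identity holds with $-d$ in place of $d$.

By \eqref{eq:weight}, the law of $I$ does not depend on $d$, and $\tilde s$ is independent of $I$ and uniform on the sign vectors with sum $d$. The map $(\tilde s_t)\mapsto(-\tilde s_{\ell+1-t})$ changes that sum to $-d$ and preserves the first sum on the right of \eqref{eq:decouple}. So the right side of \eqref{eq:decouple} has the same law under $Q_d$ and $Q_{-d}$. That is,
\[
T_{-d}-2C_{-d}+d(2\bar a-k)\ \overset{\text{law}}{=}\ T_d-2C_d .
\]
Subtract $k(2\bar a-\ell)$ from both sides, and use $z_{-d}=-(d-k)\bar a<0$. We obtain
\begin{equation}\label{eq:meet2}
M_{-d}+|z_{-d}|+\big\{k(\ell-d)-2C_{-d}\big\}\ \overset{\text{law}}{=}\ M_d+z_d-\big\{2C_d+k(2\bar a-\ell)\big\}.
\end{equation}

Both terms in braces are functions of the pattern. Both are even, because $\ell-d$ and $k(2\bar a-\ell)=k(2r+k+1)$ are even. By \eqref{eq:Cbound}, the term in braces on the left is nonnegative. Rule (R) with $Z'=z_{-d}$ gives
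\[
T_{-d}\preceq\text{the left side of \eqref{eq:meet2}}.
\]
By \eqref{eq:Cbound} and $k\le2\bar a$, the term in braces on the right satisfies
\[
0\le2C_d+k(2\bar a-\ell)\le kd+2k\bar a\le2(d+k)\bar a=2z_d .
\]
Rule (R) with $Z=z_d$ gives
\[
\text{the right side of \eqref{eq:meet2}}\preceq T_d .
\]
This proves \eqref{eq:key} for $d>k$. Theorem \ref{thm:signs} is now established for one group with Wilcoxon scores.

\subsubsection*{Step 5: Several Groups and General Scores}

Under Assumption \ref{as:scores}, the indices with nonzero score in a group can be partitioned into chains $i_1<\dots<i_m$ with $a_{gi_t}=t$. To do so, let the $j$-th chain take the $j$-th index of each positive score value that occurs at least $j$ times. Thus $S$ is a sum of independent Wilcoxon statistics, one for each chain. Both $\lambda$ and $\nu$ are nonincreasing along each chain.

Replace $\lambda$ by $\lambda\nu$ one chain at a time. By Steps 1--4, the statistic of the chain being changed increases in the order $\preceq$. By \eqref{eq:lean}, the statistic of every other chain leans right. Repeated use of Lemma \ref{lem:shift}(b) shows that $S$ increases in the order $\preceq$ at each replacement. This is the stated inequality. The claim about $|S|$ is the case $x=-y$. \qed

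\subsection{Proof for Theorem \ref{thm:main}}

Let $\Psi(\lambda)$ be the expectation of $\phi$ under $P_\lambda$. Since $\phi$ is a nondecreasing function of $|S|$, Theorem \ref{thm:signs} gives
\begin{equation}\label{eq:Psi}
\Psi(\lambda\nu)\ge\Psi(\lambda)\qquad\text{for all }\lambda,\nu\in\Lambda .
\end{equation}
Replacing $Y$ by $-Y$ leaves $|S|$ unchanged. By symmetry of the errors, the power is therefore even in $\delta=\mu-\mu_0$, and it equals $\alpha$ at $\delta=0$. We take $\delta\ge0$ from now on.

\subsubsection*{Part (a)}

Convolving $f_g$ with a centered normal density gives a symmetric, positive, smooth density, which is log-concave by \citet{prekopa1973}. As the normal variance tends to zero, the convolution tends to $f_g$ in $L^1$, so the power converges at every location. We may therefore assume that each $f_g$ is positive and smooth.

Consider one group. Write its density as $f=e^{-\psi}$, with $\psi$ smooth, even and convex, and its distribution function as $F$. For $u\in(0,1)$, let $x=x(\delta,u)>0$ be the $u$-quantile of $|Y|$, defined by
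\begin{equation}\label{eq:quantile}
F(x-\delta)-F(-x-\delta)=u .
\end{equation}
Given $|Y|=x$, the sign of $Y$ is positive with probability
\[
p=\frac{f(x-\delta)}{f(x-\delta)+f(x+\delta)} .
\]
Set
\[
\lambda(\delta,u)=2(1-p)=\frac{2}{1+\exp\{\psi(x+\delta)-\psi(x-\delta)\}} .
\]
Differentiating \eqref{eq:quantile} at fixed $u$ gives $\partial x/\partial\delta=2p-1$. Hence
\begin{equation}\label{eq:logder}
-\frac{\partial}{\partial\delta}\log\lambda(\delta,u)=2p\,\big\{p\,\psi'(x+\delta)+(1-p)\,\psi'(x-\delta)\big\}.
\end{equation}

For fixed $\delta$, regard the right side as a function of $x\ge0$. Since $\psi'(x+\delta)\ge\psi'(x-\delta)$, the probability $p$ is nondecreasing in $x$. The term in braces vanishes at $x=0$, where $p=1/2$. Its derivative in $x$ is
\[
\frac{\partial p}{\partial x}\{\psi'(x+\delta)-\psi'(x-\delta)\}+p\,\psi''(x+\delta)+(1-p)\,\psi''(x-\delta)\ge0 .
\]
So \eqref{eq:logder} is nonnegative and nondecreasing in $x$, and hence in $u$. Integrating over $\delta$ shows that for $0\le\delta\le\delta'$,
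\begin{equation}\label{eq:ratio}
u\mapsto\frac{\lambda(\delta',u)}{\lambda(\delta,u)}\quad\text{is nonincreasing and at most }1 .
\end{equation}
Since $\lambda(0,u)=1$, the function $u\mapsto\lambda(\delta,u)$ has the same two properties.

Let $\lambda_g(\delta,u)$ be this function for group $g$. Let $U_{g1}<\dots<U_{gn_g}$ be uniform order statistics, independent across groups. Conditionally on the ordered absolute values, the signs are independent with the probabilities above. So if group $g$ has shift $\delta_g\ge0$, the power is
\[
E\Big[\Psi\Big(\big(\lambda_g(\delta_g,U_{gi})\big)_{g,i}\Big)\Big].
\]
The law of the $U_{gi}$ does not depend on the shifts. By \eqref{eq:ratio}, the argument of $\Psi$ lies in $\Lambda$, and raising any $\delta_g$ multiplies it by an element of $\Lambda$. Now \eqref{eq:Psi} proves both (a) and the last sentence of the theorem.

\subsubsection*{Parts (b) and (c)}

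Let $\iota$ be the array of ones. Under fair signs, $|S|$ takes its largest value with probability $2^{1-N}$. Under $P_0$ it does so with probability one. Hence
\[
\Psi(0)=\min\{1,2^{N-1}\alpha\}>\alpha=\Psi(\iota).
\]
The polynomial $t\mapsto\Psi(t\iota)$ is thus nonconstant, and it is nonincreasing on $[0,1]$ by \eqref{eq:Psi}. It follows that $\Psi(t\iota)>\alpha$ for $0\le t<1$. If $\lambda\in\Lambda$ has largest entry $t<1$, then $\lambda=(t\iota)\nu$ for some $\nu\in\Lambda$. So $\Psi(\lambda)>\alpha$ whenever all entries of $\lambda\in\Lambda$ are less than one.

Fix $\delta>0$ and return to the original densities, which need not be smooth or positive. For $x\ge0$ we have $f_g(x+\delta)\le f_g(x-\delta)$, because $f_g$ is symmetric and unimodal. In particular, $|Y_{gi}|$ lies almost surely in the interval of $x\ge 0$ on which $f_g(x-\delta)>0$. On that interval, $f_g(x+\delta)/f_g(x-\delta)$ is nonincreasing by log-concavity. Therefore
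\[
l_g(x)=\frac{2f_g(x+\delta)}{f_g(x-\delta)+f_g(x+\delta)}
\]
is nonincreasing and at most one there.

Given the absolute values, the signs thus have a law $P_\lambda$ with $\lambda\in\Lambda$, whose entries are the $l_g(|Y_{gi}|)$ in rank order. By \eqref{eq:Psi}, the conditional power is at least $\alpha$. Moreover,
\[
E[l_g(|Y_{gi}|)]=2P(\varepsilon_{gi}<-\delta)<1 .
\]
By independence, all entries of $\lambda$ are less than one with positive probability. On that event the conditional power exceeds $\alpha$. This proves (b).

With normal errors, the data form an exponential family in $\mu$, so the power is real analytic in $\mu$. It is nonconstant by (b), and hence is not constant on any interval. With (a), this proves (c). \qed

\subsection{Proof for Corollary \ref{cor:interval}}

Take $\mu_0=t$ and Wilcoxon scores. Almost surely $S=\sum_{i\le j}\operatorname{sgn}(Y_i+Y_j)$, because each term has the sign of whichever of $Y_i,Y_j$ is larger in absolute value. Also almost surely, $t$ lies in the interval exactly when at least $k$ averages lie on each side of $t$. This is the event $|S|\le m-2k$. It is the acceptance region of a test of the form \eqref{eq:test}. The size of that test is in $(0,1)$, since under fair signs $S$ takes each of the values $-m,-m+2,\dots,m$. Now apply Theorem \ref{thm:main}(a) and (b). \qed

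\subsection{Proof for Proposition \ref{prop:counter}}

The test in (a) and (b) rejects when the set of negative ranks, or the set of positive ranks, is one of $\emptyset$, $\{1\}$, $\{2\}$. Let $\pi_k$ be its rejection probability when the first $k$ signs are positive and the rest are independent and fair. Counting gives
\[
\pi_0=\pi_1=6/2^n,\qquad\pi_k=2^{k-n}\quad(k\ge2).
\]
Take $\mu-\mu_0=1$. Suppose $k$ errors are $\mathrm N(0,\sigma^2)$ and the others are $\mathrm N(0,\sigma^{-2})$, and let $\sigma\to0$. With probability tending to one, the first kind of observation is positive and occupies the $k$ lowest ranks. For the second kind, the total variation distance between $\mathrm N(1,\sigma^{-2})$ and $\mathrm N(0,\sigma^{-2})$ tends to zero. The power therefore tends to $\pi_k$. Since $\pi_2=2\alpha/3$, this proves (b).

For (a), let the errors be i.i.d.\ from $\eta\,\mathrm N(0,\sigma^2)+(1-\eta)\,\mathrm N(0,\sigma^{-2})$. As $\sigma\to0$, the power tends to
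\[
\sum_{k=0}^n\binom nk\eta^k(1-\eta)^{n-k}\pi_k=\alpha-n(n-1)2^{-n}\eta^2+O(\eta^3).
\]
Choosing first $\eta$ and then $\sigma$ small makes the power less than $\alpha$.

The test in (c) accepts only when $S=0$, that is, when the observation largest in absolute value has the opposite sign to all the others. Fix $\mu>\mu_0$ and choose $x$ with $P(0<Y_1<x)>1/2$. The acceptance probability is at least
\[
P(Y_1<-x)\,P(0<Y_1<x)^{n-1},
\]
which exceeds its null value $2^{1-n}$ for large $n$. \qed

\subsection{Proof for Proposition \ref{prop:shock}}

Let $\beta(\delta)$ be the power at $\mu=\mu_0+\delta$ under Assumption \ref{as:errors}. Conditioning on $\xi$ gives $E[\phi]=E[\beta(|\xi|)]$, so (a) follows from Theorem \ref{thm:main}(b).

For (b), write $Y_{gi}=\sqrt\rho\,Z+\sqrt{1-\rho}\,\varepsilon_{gi}$, where $Z$ and the $\varepsilon_{gi}$ are independent standard normal variables. The test is unchanged when all observations are multiplied by a positive constant. Hence
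\[
E[\phi]=E\Big[\beta\Big(\sqrt{\rho/(1-\rho)}\,|Z|\Big)\Big],
\]
which is strictly increasing in $\rho$ by Theorem \ref{thm:main}(c). \qed

\end{document}
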